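# Online Classification with Running Rate Constraints: A Staircase Trade-off between Specificity and Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent combines $m$ binary classifiers online, on an arbitrary sequence whose class proportions may drift without limit. It is given a target $\gamma$ for the false positive rate and a target $\beta$ for the miss rate. We assume only that some convex combination of the classifiers has met both targets at every stage so far. We ask for the least $b$ such that, for all targets, the agent can keep its own rates below $a\gamma$ and $b\beta$, up to a bounded number of extra errors. For every fixed non-integer $a>1$ we determine $b$ up to a factor that depends only on $a$. The answer is a staircase: $b$ has order $m$ for $1<a<2$, and order $(\log m/\log\log m)^{1/(k-1)}$ for $k<a<k+1$, $k\ge2$. If the permitted error counts can double at most $K$ times, the answer is the smaller of this quantity and $K^{1/\lfloor a\rfloor}$. Our algorithms take time linear in $m$ per stage. Under the same kind of assumption, we also meet $\ell$ rate constraints simultaneously within a factor $O(\log\ell+\log\log m)$.

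## 1 Introduction

A binary classifier makes two kinds of error. Its *false positive rate* (fp-rate, one minus specificity) is the fraction of negatives that it flags. Its *miss rate* (one minus sensitivity, or tp-rate) is the fraction of positives that it does not flag. Each rate has its own denominator, which is why they are used when the classes are unbalanced. In the online setting, however, these denominators are controlled by the opponent.

Bernstein, Mannor and Shimkin [2] asked whether an agent can keep its fp-rate below $\gamma$ and match the sensitivity of the best convex combination of $m$ classifiers that does so in hindsight. They cast this as regret minimization with constraints, where such a goal is unattainable in general [14]. They then gave an efficient algorithm that comes within an additive constant $\alpha^*$ of the best unconstrained tp-rate. The highest attainable envelope for one constraint is the convex hull of the constrained best response [14], and it was later attained efficiently [3, 13].

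These guarantees draw their strength from bounds on the classifiers' outputs at each *single* negative instance. For ordinary classifiers, which are sometimes simply wrong, they can fall to the level of a biased coin (see Section 2). The conclusion of [2] suggests weakening the single-stage assumption to averages over long periods.

Much of the later work keeps a local assumption of this kind. The comparator must be feasible at every stage [16], on every window of a given length [12], or approximately on every interval [5]. Other work uses a budget or norm fixed in advance and loses logarithmic factors [10, 11, 15]. In particular, Kesselheim and Singla [11] obtain a tight ratio of order $\log\ell$ for the largest of $\ell$ costs. In classification, the two mistake counts have been traded off when a perfect classifier exists [9], and a weighted sum of the two rates has been bounded when the class ratio is known [17].

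In this paper we replace the local assumption by a condition on the running rates: some convex combination has had fp-rate at most $\gamma$ and miss rate at most $\beta$ at every stage so far. Its errors may come in bursts, and the class proportions are arbitrary. The agent knows $\gamma$ and $\beta$, and may exceed them by factors $a$ and $b$. We find the optimal order of $b$, in the worst case over the targets, for each fixed non-integer $a>1$.

| factor on the fp-rate | optimal order of the factor on the miss rate |
|---|---|
| $1<a<2$ | $m$ |
| $2<a<3$ | $\log m/\log\log m$ |
| $3<a<4$ | $(\log m/\log\log m)^{1/2}$ |
| $k<a<k+1$, $k\geq 2$ | $(\log m/\log\log m)^{1/(k-1)}$ |

Thus guarantees that are free of the class proportions exist. They improve exponentially as $a$ crosses $2$, and their order changes only at integers. We also show that neither assumption can be dropped: the agent needs to know $\beta$, and the comparator must meet the targets along the run.

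Our algorithms are built from exponential weights [7]. Raising the price of a resource geometrically as it is consumed is an idea from online load balancing [1, 11]. The new difficulty is that one budget can be renewed arbitrarily often while the other stands still. We handle it with *provisional* updates, which are kept only after they have certified progress toward every admissible comparator.

Section 2 describes the model and Section 3 states the main theorem. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats any number of constraints, and Section 7 concludes.

## 2 Online Classification

We use the protocol of [2]. The classifiers are indexed by $h\in\{1,\dots,m\}$, $\Delta$ is the set of distributions on them, and $L\triangleq\ln m$. At stage $n$ the agent chooses $p_n\in\Delta$. It then observes the label, and the probability $f_n(h)\in[0,1]$ with which each classifier declared the instance positive. The two loss vectors are

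$$x_n(h)\triangleq f_n(h)\,\mathbb I\{\text{negative}\},\qquad y_n(h)\triangleq(1-f_n(h))\,\mathbb I\{\text{positive}\}.$$

The agent's false positives and misses are $X_n\triangleq\sum_{t\le n}p_t\cdot x_t$ and $Y_n\triangleq\sum_{t\le n}p_t\cdot y_t$. We write $X_n(w)$ and $Y_n(w)$ for the same sums under a fixed $w\in\Delta$. If $N_n^-$ and $N_n^+$ count the negatives and positives, the fp-rate is $X_n/N_n^-$ and the miss rate is $Y_n/N_n^+$.

To see what the earlier envelopes give here, leave the outputs unrestricted and add an always-negative classifier so that the constraint can be satisfied. All the other classifiers may fire on every instance. Hence $\alpha^*\ge1-\gamma$, and the tp-rate guaranteed in [2] is at most $\gamma$. The convex hull gives no more once the data contain some negatives on which all those classifiers fire. Indeed, split the empirical distribution into two parts, the first consisting of these negatives and all the positives. The best constrained tp-rate on the first part is at most $\gamma$, and the second part carries no reward.

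## 3 Running Rate Constraints

### 3.1 Definitions and Main Result

**Definition 3.1** (Compliance). *A combination $w\in\Delta$ is compliant at stage $n$ if $X_t(w)\le\gamma N_t^-$ and $Y_t(w)\le\beta N_t^+$ for all $t\le n$.*

**Definition 3.2** (Attainability). *Let $a,b\ge1$ and $K\in\{1,2,\dots,\infty\}$. The pair $(a,b)$ is attainable with $m$ classifiers and range $K$ if, for all $\gamma,\beta\in(0,1)$, there are an algorithm and a constant $D\ge1$ such that*

$$X_n\le a(\gamma N_n^-+D),\qquad Y_n\le b(\beta N_n^++D)\tag{1}$$

*on every sequence, at every stage $n$ at which some $w$ is compliant and $\max\{\gamma N_n^-,\beta N_n^+\}\le2^KD$. We denote by $b^*(a,m,K)$ the infimum of such $b$.*

The case $K=\infty$ places no limit on the run. A run of $n\geq 2$ stages lies within range $K=\lceil\log_2n\rceil$. Put

$$\varphi_1(m)\triangleq m,\qquad \varphi_k(m)\triangleq\Big(\frac{\ln m}{\ln\ln m}\Big)^{1/(k-1)}\quad(k\ge2).$$

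**Theorem 3.1.** *Let $a>1$ be a non-integer and let $k=\lfloor a\rfloor$. For all $m\ge16$ and all $K$,*

$$b^*(a,m,K)=\Theta\big(\min\{\varphi_k(m),\,K^{1/k}\}\big).$$

*The upper bound is achieved with $O(m)$ arithmetic operations per stage and $D=O(\log m)$. It remains valid, with $D=d+O(\log m)$, if Definition 3.1 allows $w$ a known number $d$ of extra errors of each kind. All constants depend only on $a$.*

### 3.2 Reduction to Growing Budgets

We prove the upper bound in a more general game. Before stage $n$ the opponent announces budgets $U_n,V_n\ge D$, both nondecreasing in $n$. The losses $x_n,y_n\in[0,1]^m$ are arbitrary. We call $w$ *within budget* at stage $n$ if $X_t(w)\le U_t$ and $Y_t(w)\le V_t$ for all $t\le n$. The goal is to have $X_n\le aU_n$ and $Y_n\le bV_n$ whenever such a $w$ exists.

For classification, take $U_n=\gamma N_{n-1}^-+D$ and $V_n=\beta N_{n-1}^++D$ with $D\ge d+1$. A compliant $w$ is then within budget, and the goal implies (1). Within range $K$, each budget meets at most $K+2$ intervals $[2^r,2^{r+1})$. Replacing $K$ by $K+2$ affects only constants, so in Section 4 we let $K$ denote this bound on the number of intervals.

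## 4 Exponential Weights with Provisional Updates

For $E\in\mathbb R_+^m$, let $P[E]\in\Delta$ be proportional to $e^{-E(h)}$, and let

$$F(E)\triangleq-\ln\Big(\frac1m\sum_he^{-E(h)}\Big).$$

The function $F$ is nondecreasing and $F(0)=0$. For $w\in\Delta$, $T\in\mathbb R^m_+$, $0<\varepsilon\le1$ and $z\in[0,\varepsilon]^m$,

$$F(E)\le L+w\cdot E,\tag{2}$$

$$P[E]\cdot z\le(1+\varepsilon)\big(F(E+z)-F(E)\big),\tag{3}$$

$$P[E+T]\le e^{F(E+T)-F(E)}\,P[E]\quad\text{coordinatewise}.\tag{4}$$

Inequalities (2) and (4) are immediate. For (3), use $e^{-s}\le1-s/(1+\varepsilon)$ on $[0,\varepsilon]$. This gives, for every $p\in\Delta$,

$$\sum_hp(h)e^{-z(h)}\le e^{-p\cdot z/(1+\varepsilon)}.\tag{5}$$

### 4.1 The Cascade

The basic routine handles a *slow* loss $u_n\in[0,1]^m$, whose budget is essentially fixed, and a *fast* loss $s_n\in[0,1]^m$, whose budget keeps being renewed. Its stages are divided into *blocks*. Each block has a scale $S$, and before each of its stages a number $S_n\in[S,MS]$ is announced, nondecreasing within the block. We call $M$ the *spread*.

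A block passes through *levels* $j=1,2,\dots$. Given $\vartheta>0$ and a growth parameter $g>0$, their heights are

$$\theta_1=\vartheta,\qquad\theta_j=\max\{\vartheta,\,g\sigma_{j-1}\},\qquad\text{where }\ \sigma_j\triangleq\theta_1+\dots+\theta_j\ge\vartheta(1+g)^{j-1}.$$

---

**Algorithm 1** Cascade

**Parameters:** $\mu,\vartheta,g>0$ and $\rho\in(0,1)$.

**Initialization:** $E\leftarrow0$.

**At the start of each block:** $j\leftarrow1$, $T\leftarrow0$, $E^0\leftarrow E$.

**At each stage $n$ of the block:**

1. Play $P[E+T]$.
2. Set $E\leftarrow E+\mu u_n$ and $T\leftarrow T+(\rho\theta_j/S)s_n$.
3. Call $F(E+T)-F(E^0)$ the *gain* of the level. If it is at least $\theta_jS_n/S$, the level is *completed*: set $E\leftarrow E+T$, $T\leftarrow0$, $E^0\leftarrow E$, $j\leftarrow j+1$.

---

The vector $T$ is the provisional update. It is discarded if the block ends before the level is completed.

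**Lemma 4.1.** *Let $w\in\Delta$ be such that, in every block, its fast loss through stage $n$ is at most $S_n$. Let $\Lambda\triangleq L+\mu\sum_nw\cdot u_n$, summed over all stages played by the cascade.*

*(i) The total gain $G_c$ of the completed levels is at most $\Lambda/(1-\rho)$.*

*Suppose also that $\mu+\rho\theta_j/S\le\varepsilon\le1$ at every stage, and let $u$ be the total slow loss of the cascade. Then:*

*(ii) The fast loss of the cascade in one level, through stage $n$, is at most $(1+\varepsilon)S_n/\rho+1$.*

*(iii) $\mu u\le(1+\varepsilon)\max\big\{\frac{1+Mg}{1-\rho},\,e^{M\vartheta}\big\}\Lambda$.*

*(iv) If there are at most $K$ blocks, then $\mu u\le(1+\varepsilon)\big(\frac{1+Mg}{1-\rho}\Lambda+KM\vartheta\big)$.*

*Proof.* Call a level *open* if it is not completed. Each block has at most one. Let $G_o$ be the total increase of $F(E)$ during open levels, so that $F(E)=G_c+G_o$.

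A level completed at stage $n$ adds to $E$ a vector $T$ with $w\cdot T\le\rho\theta_jS_n/S$. This is at most $\rho$ times its gain. By (2), $G_c+G_o\le\Lambda+\rho G_c$, that is,

$$(1-\rho)G_c+G_o\le\Lambda.\tag{6}$$

This proves (i).

By (3), at any point in a level, the losses of the cascade in that level satisfy

$$\mu\cdot(\text{slow loss})+(\rho\theta_j/S)\cdot(\text{fast loss})\le(1+\varepsilon)\cdot\text{gain}.\tag{7}$$

Before stage $n$ the gain was below $\theta_jS_n/S$, and stage $n$ adds at most $1$ to the fast loss. This proves (ii).

We bound $\mu u$ by applying (7) to each level. The completed levels contribute at most $(1+\varepsilon)G_c$. An open level has gain below $M\theta_j$. If $\theta_j=g\sigma_{j-1}$, this is at most $Mg$ times the gain of the completed levels in the same block. Such open levels therefore contribute at most $(1+\varepsilon)MgG_c$ in total.

Every remaining open level has $\theta_j=\vartheta$ and contributes at most $(1+\varepsilon)M\vartheta$. This gives (iv). Moreover, $F(E+T)-F(E)<M\vartheta$ throughout such a level, so by (4) the distribution played is at most $e^{M\vartheta}P[E]$. Applying (3) to $E$ alone shows that these levels contribute at most $(1+\varepsilon)e^{M\vartheta}G_o$. Together with (6), this gives (iii). ∎

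### 4.2 The Meta-Algorithm

Either budget may run ahead of the other, so we use two cascades with opposite roles. Fix a non-integer $a>1$, let $k=\lfloor a\rfloor$, and set

$$\varepsilon=\tfrac1{10}\ln(a/k),\qquad J=\lceil2/\varepsilon\rceil,\qquad M=2^J.$$

Note that $\varepsilon<1/10$. For $k\ge2$ let $g=\max\{e,\min\{\varphi_k(m),K^{1/k}\}\}$. For $k=1$ we assume here that $K<\infty$, and let $g=\max\{e,K\}$.

The agent runs $J$ copies of the procedure below and plays the average of their distributions. In copy $i\in\{0,\dots,J-1\}$, let $\bar U$ be the largest $2^r\le U_n$ with $r\equiv i\pmod J$. Let $\bar V$ be the largest power of two not exceeding $V_n$. Thus $\bar U\le U_n<M\bar U$ and $\bar V\le V_n<2\bar V$.

A *$U$-epoch* is a maximal run of stages with constant $\bar U$, and a *$V$-epoch* is defined similarly. A *cell* is a maximal run on which both are constant. Put $\mu_x=L/(\varepsilon\bar U)$ and $\mu_y=L/\bar V$. The two cascades are as follows.

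| | cascade A | cascade B |
|---|---|---|
| a fresh instance in each | $V$-epoch | $U$-epoch |
| slow loss and rate $\mu$ | $y$, $\mu_y$ | $x$, $\mu_x$ |
| fast loss | $x$ | $y$ |
| $S$, $S_n$, spread | $\bar U$, $U_n$, $M$ | $2\bar V$, $2\bar V$, $1$ |
| $\rho$ | $1/(1+\varepsilon)$ | $\varepsilon$ |
| growth parameter | $g$ | $\varepsilon$ |
| first height | $\vartheta_A=\max\{\ln g,\,gL/K\}/M$ | $\vartheta_B=\max\{\varepsilon,\,L/K\}$ |

---

**Algorithm 2** One copy of the meta-algorithm

**In the first cell of a $U$-epoch:**

1. Run one block of A, until $k-1$ levels are completed or the cell ends. (Skip this step if $k=1$.)
2. For the rest of the cell, run the routine H: start a separate vector $E=0$, play $P[E]$, and add $\mu_xx_n+\mu_yy_n$ to $E$ after each stage.

**In every other cell:** run one block of B.

---

**Theorem 4.1.** *Let $m\ge16$, and let $D$ be at least a sufficiently large multiple of $L$, depending only on $a$. If some $w$ is within budget at stage $n$, then $X_n\le aU_n$ and $Y_n=O(g)V_n$.*

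*Proof.* All constants depend only on $a$. Superscripts denote the losses incurred during a given routine. In Lemma 4.1 we have $\Lambda\le3L$ for an instance of A, and $\Lambda\le L+ML/\varepsilon=O(L)$ for an instance of B.

*The rates are small.* When $k\ge2$, the heights used by A are at most $\sigma_{k-1}=\vartheta_A(1+g)^{k-2}$. This is $O(L)$, since $g^{k-1}=O(\min\{L,K\})$. The heights used by B are at most $\max\{\vartheta_B,\varepsilon G_c\}=O(L)$ by Lemma 4.1(i), which needs no condition on the rates. Since $\bar U>D/M$ and $\bar V>D/2$, every rate is $O(L/D)$. We take $D$ large enough that all rates are at most $\varepsilon/2$ and $D\ge1/\varepsilon$.

*False positives in one $U$-epoch, through stage $t\leq n$.* Cascade A plays at most $k-1$ levels. By Lemma 4.1(ii),

$$X^A\le(k-1)\big((1+\varepsilon)^2U_t+1\big)\le(k-1)e^{3\varepsilon}U_t.$$

There is at most one run of H. By (2), (3) and $\mu_yY^H(w)\le2L$,

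$$\mu_xX^H+\mu_yY^H\le(1+\varepsilon)\big(3L+\mu_xX^H(w)\big).\tag{8}$$

Hence $X^H\le(1+\varepsilon)(X^H(w)+3\varepsilon\bar U)$. For B, use Lemma 4.1(iii) if $\vartheta_B=\varepsilon$, and Lemma 4.1(iv) otherwise. In both cases

$$X^B\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\big(X^B(w)+2\varepsilon\bar U\big)\le e^{4\varepsilon}\big(X^B(w)+2\varepsilon\bar U\big).$$

The routines H and B occupy disjoint stages, so $X^H(w)+X^B(w)\le U_t$. Therefore $X^H+X^B\le e^{4\varepsilon}(1+5\varepsilon)U_t$, and the epoch costs at most $ke^{9\varepsilon}U_t$.

*Summing over $U$-epochs.* In a finished epoch the budget stays below $M\bar U$, which is a power of two not exceeding $U_n$. These powers are distinct across all epochs and all copies, so their sum is at most $2U_n$. Adding the current epoch of each copy and averaging gives

$$X_n\le ke^{9\varepsilon}(1+2/J)U_n\le ke^{10\varepsilon}U_n=aU_n.$$

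*Misses in one $V$-epoch.* For A, use Lemma 4.1(iii) if $M\vartheta_A=\ln g$, and Lemma 4.1(iv) otherwise. Both give $Y^A=O(g)\bar V$.

By (8) and $\mu_xX^H(w)\le ML/\varepsilon$, each run of H has $Y^H=O(\bar V)$. If $k=1$, there are at most $K\le g$ runs. If $k\ge2$, each run follows $k-1$ completed levels of A, whose gain is at least $\vartheta_Ag^{k-2}$. By Lemma 4.1(i), the number of runs is

$$O\Big(\min\Big\{\frac{L}{g^{k-2}\ln g},\ \frac K{g^{k-1}}\Big\}\Big)=O(g).$$

To check the last step, note that if $g\ge K^{1/k}$, the second term is at most $g$. Otherwise $g^{k-1}\ge L/\ln L\ge\sqrt L$, and the first term is at most $g\ln L/\ln g\le2(k-1)g$.

Only the first cell of a $V$-epoch can use B, since every later cell begins a $U$-epoch. If that block completes $j\geq 1$ levels, Lemma 4.1(i) gives $\vartheta_B(1+\varepsilon)^{j-1}=O(L)$. The block thus has $O(1+\ln\min\{L,K\})=O(g)$ levels. By Lemma 4.1(ii), each costs $O(\bar V)$.

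Altogether a $V$-epoch costs $O(g)\bar V$. The values of $\bar V$ sum to at most $2V_n$, which completes the proof. ∎

### 4.3 The Case $1<a<2$

It remains to obtain the factor $m$ when $k=1$. This is a direct use of the specialists method [8, 4].

**Proposition 4.1.** *Let $0<\varepsilon\le1/2$ and $D\ge L/\varepsilon^2$. There is an algorithm with $X_n\le e^{4\varepsilon}U_n$ and $Y_n\le m(V_n/\varepsilon+1)$ whenever some $w$ is within budget.*

*Proof.* Start with weights $v(h)=1$. At stage $t$, let $W_t=\{h:Y_{t-1}(h)\le V_t/\varepsilon\}$. By Markov's inequality, $w(W_t)\ge1-\varepsilon$. Play $p_t$ proportional to $v$ on $W_t$, and multiply $v(h)$, for $h\in W_t$, by

$$\exp\Big(\varepsilon\Big[\frac{p_t\cdot x_t}{1+\varepsilon}-x_t(h)\Big]\Big).$$

By (5) the total weight never increases, so $\ln v(h)\le L$ for all $h$. Averaging this inequality with respect to $w$ gives

$$\frac{1-\varepsilon}{1+\varepsilon}X_n\le X_n(w)+\frac L\varepsilon\le(1+\varepsilon)U_n.$$

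Finally, $Y_n\le\sum_h\sum_{t\le n:\,h\in W_t}y_t(h)\le m(V_n/\varepsilon+1)$. ∎

Theorem 4.1 and Proposition 4.1 prove the upper bound in Theorem 3.1.

## 5 The Lower Bound

We now allow the agent to see $f_n$ first and to declare the instance positive with any probability $\pi_n$. A randomized agent is judged by its expected error counts, and $\pi_n$ then denotes its expected prediction on the given sequence. Thus $\pi_n$ is a function of the past sequence and $f_n$, and the sequences built below can be fixed in advance.

**Theorem 5.1.** *Let $k\ge1$ be an integer, $1\le a<k+1$ and $b\ge1$. Put*

$$\delta=\frac{k+1-a}{5(k+1)},\qquad R=\frac{20b}\delta,\qquad q=\lceil1/\delta\rceil.$$

*Suppose that $K\ge2R^k\log_2q$. Suppose also that $m\ge R+2$ if $k=1$, and that $\ln m\ge2R^{k-1}\ln(2kR)$ if $k\ge2$. Then, for all $\gamma\le\delta/(k+1)$, $\beta\le1/R$ and $D\ge1$, every algorithm violates (1) within range $K$, at a stage where a single $\{0,1\}$-valued classifier is compliant.*

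The proof uses two building blocks. An *easy* instance is one on which every classifier is correct. In a *test* $(I,n^-,n^+)$, the classifiers in $I$ repeatedly output $1$ and the others output $0$. The label is negative if $\pi_n>1-\delta$ and positive otherwise. The test ends in one of two ways:

- It is *loud* if $n^-$ negatives are reached first. The agent then has at least $(1-\delta)n^-$ false positives.
- It is *quiet* if $n^+$ positives are reached first. The agent then has at least $\delta n^+$ misses.

In either case, a member of $I$ has at most $n^-$ false positives and no misses. Any other classifier has at most $n^+$ misses and no false positives. We arrange tests with increasing stakes, as in lower bounds for knapsack problems [10].

*Proof.* Note that $R\ge100$. Let

$$N=\lceil R^kD/\beta\rceil,\qquad v_j=R^{j-k}/4,\qquad n_j^+=\lfloor v_j\beta N\rfloor\ge v_j\beta N/2\qquad(1\le j\le k+1).$$

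For $i\ge1$, let $N_i=q^i\lceil D/\gamma\rceil$ and $n_i^-=\lfloor(1-\delta)\gamma N_i\rfloor$. Since $\delta\gamma N_i\ge D\ge1$, we have $n_i^-\ge(1-2\delta)\gamma N_i$.

Begin with $N$ easy positives, the set $I$ of all classifiers, and a counter $\tau=0$. While $\tau<R/4$, run phase $i=1,2,\dots$ as follows.

1. Add easy negatives until there are $N_i$ negatives in total.
2. Partition $I$ into nonempty sets $I_1,\dots,I_{k+1}$, as specified below.
3. Run the tests $(I_j,n_i^-,n_j^+)$ for $j=1,2,\dots$ until one is quiet. If all $k+1$ are loud, stop the construction.
4. If test $j$ was quiet, set $I\leftarrow I_j$ and $\tau\leftarrow\tau+v_j$.

*The partitions exist.* If $k=1$, let $I_2$ be a single classifier. A quiet second test ends the construction. A quiet first test removes one classifier and adds $1/4$ to $\tau$. Hence $|I|>m-R\ge2$ at the start of each phase.

If $k\ge2$, let $|I_j|=\lfloor|I|/(kR)\rfloor$ for $j\ge2$. Provided $|I|\ge kR$, a phase ending at test $j$ reduces $\ln|I|$ by at most $2/R$ if $j=1$, and by at most $\ln(2kR)$ otherwise. Both are at most $(v_j/v_2)\ln(2kR)$. While $\tau<R/4$, the total reduction is therefore below $R^{k-1}\ln(2kR)$. By the assumption on $m$, the condition $|I|\ge kR$ persists.

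*Some classifier is compliant.* Every classifier has at most $\gamma N_i$ false positives throughout phase $i$. This follows by induction, since it enters the phase with at most $\delta\gamma N_i$ and adds at most $n_i^-$.

Now consider a member of $I_j$, where $j$ is the last test run in the current phase. Since $\sum_{l<r}v_l\le2v_r/R$ for every $r$, its misses in earlier phases are at most $(2\tau/R)\beta N<\beta N/2$. Here $\tau$ is the counter at the start of the phase. In the current phase it misses at most $(v_1+\dots+v_k)\beta N\le\beta N/2$. It is therefore compliant at the end of the phase.

*The agent fails.* Phase $i$ adds at most $(k+1)\gamma N_i\le\delta N_i$ negatives in its tests. If all its tests are loud, then, using $a=(k+1)(1-5\delta)$,

$$X_n\ge(k+1)(1-3\delta)\gamma N_i>a(1+2\delta)\gamma N_i\ge a(\gamma N_n^-+D).$$

Otherwise the construction ends with $R/4\le\tau<R/2$. The tests then contain at most $2\tau\beta N\le N$ positives, and

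$$Y_n\ge\frac{\delta\tau\beta N}2\ge\frac52\,b\beta N>b(2\beta N+D)\ge b(\beta N_n^++D).$$

*The range is respected.* There are at most $R^k+1$ phases, so $\gamma N_n^-\le4q^{R^k+1}D\le2^KD$. In either ending there are at most $2N$ positives, so $\beta N_n^+\le4R^kD\le2^KD$. ∎

*Proof of the lower bound in Theorem 3.1.* If $(a,b)$ is attainable, one of the hypotheses on $K$ and $m$ fails. If it is the one on $K$, then $R=\Omega(K^{1/k})$. If it is the one on $m$ and $k=1$, then $R>m-2$. In the remaining case $2R^{k-1}\ln(2kR)>L$. Then either $R\ge L\geq\varphi_k(m)$, or $R^{k-1}>L/(2\ln(2kL))$. In all cases $b=\delta R/20$ has the claimed order. ∎

The same tests show that both of our assumptions are needed.

**Proposition 5.1.** *Let $K=\infty$.*

*(i) If the comparator has to meet the targets only at the final stage $n$, and $a\gamma+b\beta<1$, then no algorithm guarantees (1), even for $m=2$.*

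*(ii) Let $a<k+1\le m$ and $\gamma\le\delta/(k+1)$, with $\delta$ as in Theorem 5.1. For every $b$, an algorithm that does not depend on $\beta$ fails to guarantee (1) for some $\beta$, even if $D$ may depend on $\beta$.*

*Proof.* (i) Run the test $(\{1\},r,r)$ with a threshold $\delta\in(b\beta,1-a\gamma)$ and a large $r$. If it is loud, append easy positives until classifier 2 meets the targets. Then $X_n\ge(1-\delta)r>a(\gamma r+D)$. If it is quiet, append easy negatives until classifier 1 meets them. Then $Y_n\ge\delta r>b(\beta r+D)$.

(ii) Let $\beta_j=R^{j-k-2}$ for $1\le j\le k+1$, and let $D$ be the largest of the corresponding constants. Run the first phase above with $I_j=\{j\}$, $n_j^+=\lfloor R\beta_jN/4\rfloor$ and a large $N$. If the last test is $j$, then classifier $j$ has at most $\beta_jN/2$ misses and is compliant for $\beta_j$. If all tests are loud, the first inequality in (1) fails as before. Otherwise $Y_n\ge\frac52b\beta_jN$ and $N_n^+\le2N$, so the second fails. ∎

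The condition in (i) is sharp, since a biased coin satisfies (1) when $a\gamma+b\beta\ge1$.

## 6 Additional Constraints

Suppose now that there are $\ell\ge2$ loss vectors $x_n^i\in[0,1]^m$. Each has its own nondecreasing budget $U_n^i\ge D$, announced before stage $n$. As in Section 3.2, this covers a separate error rate for each class of a multiclass problem. It also covers rates on overlapping subgroups whose membership is revealed only after the prediction.

**Theorem 6.1.** *Let $m\ge2$ and $D\ge2\ell L$. There is an algorithm, with time per stage polynomial in $m$ and $\ell$, such that*

$$X_n^i\le258\log_2(8\ell^2\ln m)\,U_n^i\qquad\text{for all }i,$$

*whenever some $w\in\Delta$ has $X_t^i(w)\le U_t^i$ for all $i$ and all $t\le n$.*

*Proof.* Let $\theta=1/(2\ell)$ and $\lambda=1/(32\ell^2)$. Let $\bar U^i\geq 1$ be the largest power of two not exceeding $U_n^i$. An *$i$-epoch* is a maximal run with constant $\bar U^i$. The *level* of constraint $i$ is $j_i=\lfloor z_i/129\rfloor$, where $z_i\bar U^i$ is the agent's $i$-th loss so far in the current $i$-epoch.

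The algorithm keeps vectors $E,T_1,\dots,T_\ell$, initially zero, and resets $T_i$ to zero at the start of each $i$-epoch. It plays $p=P[E+\sum_iT_i]$, and then updates in three steps:

1. For each $i$, add $(\theta/16)x^i_n/\bar U^i$ to $T_i$.
2. For each $i$ with $j_i\ge1$ at the start of the stage, add $\lambda2^{j_i}x^i_n/\bar U^i$ to $E$.
3. While some $i$ has $F(E+T_i)-F(E)\ge\theta$, *commit* it: set $E\leftarrow E+T_i$ and $T_i\leftarrow0$.

Because of Step 3, at the time of play

$$P[E]\cdot\big(1-e^{-\sum_iT_i}\big)\le\sum_iP[E]\cdot(1-e^{-T_i})\le\ell\theta=\tfrac12.$$

Hence $F(E+\sum_iT_i)-F(E)\le\ln2$. By (4), $p\le2P[E]$ and $p\le2P[E+T_i]$ for every $i$.

Let $G$ be the current value of $F(E)$. Assume inductively that Step 2 has never added more than $1$ to a coordinate in one stage. We bound the three contributions to $w\cdot E$.

*Commits.* Each commit raises $F(E)$ by at least $\theta$, and raises $w\cdot E$ by at most $\theta/8$. Their total contribution is at most $G/8$.

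*Epochs whose highest level is $1$.* Suppose $F(E)$ has risen by less than $\theta$ during an $i$-epoch. Then no commit has occurred in it, and $F(E+T_i)$ has risen by less than $2\theta$. By (3) with $\varepsilon=1$, the latter rise is at least $\theta z_i/64$, so $z_i<128$.

Thus $F(E)$ rises by at least $\theta$ in every epoch that reaches level $1$. Epochs of the same constraint are disjoint, so there are at most $\ell G/\theta=2\ell^2G$ such epochs. Each one with highest level $1$ adds at most $4\lambda$ to $w\cdot E$ in Step 2. The total is at most $G/4$.

*Epochs whose highest level is $j\ge2$.* In such an epoch the agent lost at least $128\bar U^i$ while at level $j-1$. By (3) and $p\le2P[E]$, the increments of Step 2, averaged under $p$, sum to at most $4G$. Therefore

$$\sum_{\text{such epochs}}\lambda2^j\le G/16.\tag{9}$$

Each such epoch adds at most $2\lambda2^j$ to $w\cdot E$ in Step 2. The total is at most $G/8$.

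By (2), $G\le L+G/2$, so $G\le2L$. By (9), every level $j\ge2$ reached so far has $\lambda2^j\le L/8$, and the same bound holds trivially for $j\le1$. The next increment in Step 2 is thus at most $\ell L/(4D)\le1$, which closes the induction.

Finally, $2^j\le4\ell^2L$, so the agent loses at most $129\log_2(8\ell^2L)\bar U^i$ in each $i$-epoch. The values of $\bar U^i$ sum to at most $2U_n^i$. ∎

**Remark.** The dependence on $m$ is optimal up to a factor of order $\log\log\log m$. If $(a,a)$ is attainable with $K=\infty$, apply Theorem 5.1 with $k=\lceil2a\rceil$, so that $R\le200a$. This gives $\ln m<2(200a)^{2a}\ln(400a(2a+1))$, and hence $a=\Omega(\log\log m/\log\log\log m)$.

## 7 Conclusion

We studied online classification when some convex combination of the classifiers meets given targets on its running specificity and sensitivity. For every fixed non-integer factor $a>1$ on the fp-rate, we determined the order of the best factor on the miss rate, jointly in the number of classifiers and the range of the run. No assumption on single-stage outputs or on class proportions is needed.

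Three questions remain open. First, at an integer $a\ge2$ we know only that $b^*$ lies between the two neighboring steps, and at $a=1$ we have only the lower bound. Second, our constants grow exponentially in $1/\ln(a/\lfloor a\rfloor)$, so the shape of each transition is not determined. Finally, for more than two constraints we bound only a common factor, and the full trade-off between individual factors is unknown.
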